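# Sensitivity of every efficient point at almost every parameter: an envelope theorem with sharp smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study vector optimization problems with $d$ decision variables, $q\ge2$ objectives, a solid ordering cone and finitely many parameters. The data are $C^1$, and $C^k$ in the decision. The feasible sets are locally bounded, and the constraint system is metrically subregular jointly in the parameter and the decision. Put $\kappa=\max_{2\le j\le q}j(d+2-j)$, which is at most $(d+2)^2/4$. We prove that if $k\ge\kappa$, then for almost every parameter the frontier of the problem is strictly differentiable, as a set-valued map, at every efficient point. One linear derivative satisfies the envelope formula for all decisions attaining the point and all their multipliers. The threshold $\kappa$ and our bound on the Hausdorff dimension of the exceptional parameters are sharp. The analogous statement for Studniarski derivatives of order two or more fails for a $C^\infty$ problem with two objectives. The main tool is a Sard theorem that needs only one derivative in the parameter.

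**Keywords** Sensitivity analysis · Studniarski derivative · Perturbation map · Envelope theorem · Sard theorem · Metric subregularity

**Mathematics Subject Classification** 49J53 · 58K05 · 90C29 · 90C31

## 1 Introduction

Sensitivity analysis in vector optimization describes how the efficient values move when a problem is perturbed. Since Tanino [22], the usual description compares the derivative of the perturbation map with the minimal points of the derivative of the feasible-objective map; see [11] for contingent derivatives and [1, 7] for Studniarski derivatives. Anh [1] replaced the semi-derivative assumption of [7] by a proto-derivative assumption together with directional metric subregularity. More recent results give semi-derivatives of first and second order under conditions such as uniform proper efficiency and the absence of degenerate recession directions [2, 14]. In these works, regularity is assumed at the efficient point under study. This leaves open whether the frontier of an arbitrary smooth problem has a derivative at all its efficient points, even for one value of the parameter.

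For a single objective there is an answer of another kind. If the objective is $C^1$ and the feasible set is fixed and compact, then at almost every parameter *every* optimal decision gives the derivative of the optimal value; see Milgrom and Segal [15]. With several objectives, Rademacher's theorem applied to a scalarization reaches only almost every point of the frontier. It misses the corners, and it can miss all efficient points, since these may form a null subset of the frontier. For semialgebraic set-valued maps, generic continuity and differentiability were obtained by Daniilidis and Pang [6]. Multiplier formulas for definable scalar problems without uniqueness are given in [5]. Those results rest on finite stratifications, which smooth problems need not have.

We prove an envelope theorem that covers all efficient points at once, and we determine how much smoothness it needs. Suppose that the feasible sets are locally bounded, the constraints are metrically subregular jointly in the parameter and the decision, and the ordering cone is solid. For $d$ decision variables and $q\ge2$ objectives, set

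$$
\kappa(d,q):=\max_{2\le j\le q}j(d+2-j)=
\begin{cases}q(d+2-q),& q\le d/2+1,\\ \lfloor (d+2)^2/4\rfloor,& \text{otherwise}.\end{cases}
$$

Let the data be $C^1$, and $C^k$ in the decision with $k\ge\kappa(d,q)$. Then, for almost every parameter and near each efficient point, the frontier moves to first order by a translation, which is computed from a linear system (Theorem 4.1). We assume no convexity, uniqueness, definability or second-order condition, and $q=\infty$ is allowed. With one derivative fewer, the conclusion can fail on a whole interval of parameters (Theorem 4.2). It has no counterpart of higher order, even for $C^\infty$ data (Theorem 4.3).

The proof couples the decisions that attain the same value, and a Helly-type count for affine subspaces produces the number $\kappa$. Coupling several minimizers before applying Sard's theorem is an idea used for distance and marginal functions in [3, 17]. Our Sard theorem (Theorem 3.1) combines Yomdin's polynomial approximation [24] with Kurdyka's decomposition of semialgebraic sets [12, 13]. The sharpness examples are built from functions of Whitney's type [23].

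Section 2 collects definitions and known facts. Section 3 proves the Sard theorem and applies it to feasible-objective maps. Section 4 contains the envelope theorem, its sharpness, and the results of higher order. Open questions are listed in Sect. 5.

## 2 Preliminaries

We denote by $Y$ a normed space of dimension $q\in\{2,3,\dots,\infty\}$, and by $C\subseteq Y$ a pointed closed convex cone. The open ball is $B(z,r)$, the distance to a set is $d(z,G)$, and $\mathcal H^s$ is Hausdorff outer measure. For $G\subseteq Y$,

$$
\operatorname{Min}_CG:=\{y\in G\mid G\cap(y-C)=\{y\}\},\qquad \operatorname{WMin}_CG:=\{y\in G\mid G\cap(y-\operatorname{int}C)=\emptyset\}
$$

are the sets of efficient and weakly efficient points. The second is used only if $\operatorname{int}C\ne\emptyset$. The contingent cone $T(G,z)$ consists of the $v$ with $\liminf_{t\downarrow0}d(z+tv,G)/t=0$. The adjacent cone $T^\flat(G,z)$ is defined with $\lim$ in place of $\liminf$. The set $G$ is *derivable* at $z$ if the two cones agree.

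**Definition 2.1** ([1, 20, 21]) Let $F:\mathbb R^n\rightrightarrows Y$, $(u,y)\in\operatorname{gr}F$ and $m\ge1$. Consider the relation $y+t_\nu^mv_\nu\in F(u+t_\nu h_\nu)$, where $t_\nu\downarrow0$, $h_\nu\to h$ and $v_\nu\to v$. We write

(i) $v\in D^mF(u,y)(h)$ if it holds for some such sequences;

(ii) $v\in D_w^mF(u,y)(h)$ if for every $(t_\nu)$ it holds for some $(h_\nu,v_\nu)$;

(iii) $v\in D_l^mF(u,y)(h)$ if for every $(t_\nu,h_\nu)$ it holds for some $(v_\nu)$.

The map has a *proto-Studniarski derivative* of order $m$ if $D^mF=D^m_wF$, and a *semi-Studniarski derivative* if $D^mF=D^m_lF$. We omit $m$ when $m=1$.

**Definition 2.2** Let $(u_0,y_0)\in\operatorname{gr}F$ and let $A:\mathbb R^n\to Y$ be linear.

(i) $F$ is *strictly differentiable* at $(u_0,y_0)$ with derivative $A$ if for every $\varepsilon>0$ there is $\delta>0$ such that

$$
d\big(y+A(u'-u),F(u')\big)\le\varepsilon\|u'-u\|\quad\text{for all }u,u'\in B(u_0,\delta),\ y\in F(u)\cap B(y_0,\delta).
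$$

(ii) $F$ is *differentiable in the weak sense* at $(u_0,y_0)$ with derivative $A$ if $d(y+Ah,F(u_0+h))=o(\|h\|+\|y-y_0\|)$ as $h\to0$ and $y\to y_0$ in $F(u_0)$.

Part (i) is Pang's pseudo strict $T$-differentiability [16] with a linear $T$. It implies (ii) and the Aubin property. The derivative need not be unique.

**Proposition 2.1** *If $F$ is strictly differentiable at $(u,y)$ with derivative $A$, then for all $h$,*

$$
DF(u,y)(h)=Ah+T(F(u),y),\qquad D_wF(u,y)(h)=D_lF(u,y)(h)=Ah+T^\flat(F(u),y).
$$

*Proof* Let $t_\nu\downarrow0$ and $h_\nu\to h$. Apply Definition 2.2(i) from $u$ to $u+t_\nu h_\nu$ and back. This shows that $d(y+t_\nu v,F(u+t_\nu h_\nu))=o(t_\nu)$ if and only if $d(y+t_\nu(v-Ah),F(u))=o(t_\nu)$. All the formulas follow. □

We use two groups of facts on semialgebraic sets.

**(S1)** ([4]) A polynomial has finitely many critical values. A semialgebraic subset of $\mathbb R^N\times\mathbb R$ with finite fibres over $\mathbb R^N$ is a finite union of graphs of continuous semialgebraic functions. A semialgebraic map with nonempty values has a semialgebraic selection. A semialgebraic function of one variable is $C^1$ off a finite set.

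**(S2)** ([12, 13]) A semialgebraic set is a finite union of semialgebraic sets $D$ with the following property, for some $M\ge1$: any $z,z'\in D$ are joined in $D$ by a continuous semialgebraic arc of length at most $M\|z-z'\|$.

The next lemma is a form of a classical argument on contingent cones; compare [19, Chap. IX].

**Lemma 2.1** *Let $G\subseteq\mathbb R^N$ and $0\le l\le N$. The points $z\in G$ at which $T(G,z)\cap(-T(G,z))$ lies in a subspace of dimension $l$ form an $\mathcal H^s$-null set for every $s>l$.*

*Proof* At such a point, choose a subspace $Z$ of codimension $l$, spanned by rational vectors, that meets $T(G,z)\cap(-T(G,z))$ only at $0$. By compactness, the unit vectors of $T(G,z)$ lie in a finite union $O$ of open balls with rational centres and radii such that $\operatorname{cl}O\cap(-\operatorname{cl}O)\cap Z=\emptyset$. There is a rational $\delta>0$ such that $(z'-z)/\|z'-z\|\in O$ whenever $z'\in G$ and $0<\|z'-z\|<\delta$.

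There are countably many triples $(Z,O,\delta)$. If two distinct points with the same triple are closer than $\delta$, their normalized difference lies in the compact set $\operatorname{cl}O\cap(-\operatorname{cl}O)$, which misses $Z$. Thus the projection onto $Z^\perp$ is locally bi-Lipschitz on the set of points with this triple. Since $\dim Z^\perp=l$, the claim follows. □

## 3 Derivatives of feasible-objective maps

### 3.1 A Sard theorem with a $C^1$ parameter

**Definition 3.1** Let $k\ge1$. A map $\Theta(u,x)$ from an open subset of $\mathbb R^n\times\mathbb R^N$ to a normed space is *of class $\mathcal C_k$* if it is $C^1$ and $\Theta(u,\cdot)$ is $C^k$ for each $u$. No uniformity in $u$ is required of the higher derivatives.

**Theorem 3.1** *Let $\Theta$ be of class $\mathcal C_k$ and let $K\ge1$ be an integer. Let $E$ be the set of $u$ for which there is $x$ with*

$$
\Theta(u,x)=0,\qquad \dim\ker\nabla_x\Theta(u,x)\le K,\qquad \operatorname{Im}\nabla_u\Theta(u,x)\not\subseteq\operatorname{Im}\nabla_x\Theta(u,x).\tag{1}
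$$

*Then $\mathcal H^{n-1+K/k}(E)=0$. In particular, if $k\ge N$, then for almost every $u$ the linearized equation $\nabla\Theta(u,x)(h,\xi)=0$ has a solution $\xi$ for every zero $x$ of $\Theta(u,\cdot)$ and every $h$.*

We first show that the critical values of a polynomial depend on it in a piecewise Lipschitz way. Let $Q=[0,1]^K$, and give the polynomials of degree at most $k$ on $\mathbb R^K$ the norm $\|P\|=\max_Q|P|$. Write $\widetilde P=P-P(0)$. Let $\Delta$ be the set of $P$ such that $P(z)=0$ and $\nabla P(z)=0$ for some $z\in Q$.

**Lemma 3.1** *There are $M\ge1$ and a finite cover of $\Delta$ such that $|P(0)-P'(0)|\le M\|\widetilde P-\widetilde P'\|$ whenever $P,P'$ lie in the same member of the cover.*

*Proof* The set $\{(\widetilde P,-P(0))\mid P\in\Delta\}$ is semialgebraic. Its fibre over $\widetilde P$ consists of critical values of $\widetilde P$, so it is finite. By (S1) and (S2), the set is a finite union of graphs of continuous semialgebraic functions $c:D\to\mathbb R$, where each $D$ has the arc property in (S2).

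Select semialgebraically a critical point $z(\widetilde P)\in Q$ of $\widetilde P\in D$ with critical value $c(\widetilde P)$. Along a semialgebraic arc $\widetilde P_t$ in $D$, put $z_t=z(\widetilde P_t)$. For all but finitely many $t$,

$$
\frac{d}{dt}c(\widetilde P_t)=(\partial_t\widetilde P_t)(z_t)+\nabla\widetilde P_t(z_t)\dot z_t=(\partial_t\widetilde P_t)(z_t).
$$

The last term is at most $\|\partial_t\widetilde P_t\|$ in absolute value. Since $c$ is continuous, integration along the arcs of (S2) gives the estimate. □

**Lemma 3.2** *Let $\theta$ be a real function of class $\mathcal C_k$ on an open subset of $\mathbb R^n\times\mathbb R^K$. The set of $u$ for which $\theta(u,x)=0$, $\nabla_x\theta(u,x)=0$ and $\nabla_u\theta(u,x)\ne0$ for some $x$ is $\mathcal H^s$-null, where $s=n-1+K/k$.*

*Proof* By the Lindelöf property, we may work near one point at which $\nabla_u\theta\neq0$. After rotating $u=(u_1,\hat u)$ and multiplying $\theta$ by a constant, we may assume that

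$$
\|\nabla_u\theta-(1,0,\dots,0)\|\le\eta:=1/(4M+2)
$$

on the product of a ball and a closed cube $Q_0$. Let $E$ be the set of $u$ in the ball that have a point $x_u\in Q_0$ as in the statement. Let $\tau_u$ be the Taylor polynomial of degree $k$ of $\theta(u,\cdot)$ at $x_u$.

Fix $\varepsilon\in(0,1)$. Let $E_\nu$ consist of the $u\in E$ such that

$$
|\theta(u,x)-\tau_u(x)|\le\varepsilon\|x-x_u\|_\infty^k\quad\text{for }x\in Q_0,\ \|x-x_u\|_\infty\le1/\nu .
$$

These sets increase to $E$. Divide $Q_0$ into $O(\sigma^{-K})$ cubes $a+\sigma Q$ with $\sigma\le1/\nu$. If $u\in E_\nu$ and $x_u\in a+\sigma Q$, then $P_u(z):=\tau_u(a+\sigma z)$ belongs to $\Delta$. Sort the points of $E_\nu$ according to this cube and to a member of the cover of Lemma 3.1 containing $P_u$. There are $O(\sigma^{-K})$ classes.

Put $r=\varepsilon\sigma^k$. For $u,u'$ in one class and all $z\in Q$, the mean value theorem gives

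$$
|P_u(z)-P_{u'}(z)-(u_1-u_1')|\le\delta:=\eta\|u-u'\|+2r .
$$

Hence $\|\widetilde P_u-\widetilde P_{u'}\|\le2\delta$, and Lemma 3.1 yields $|u_1-u_1'|\le(2M+1)\delta$. By the choice of $\eta$,

$$
|u_1-u_1'|\le\|\hat u-\hat u'\|+(8M+4)r .
$$

Each class is therefore covered by $O(r^{1-n})$ sets of diameter $O(r)$. The sum of the $s$th powers of all these diameters is $O(\sigma^{-K}r^{K/k})=O(\varepsilon^{K/k})$, with a constant independent of $\sigma,\nu,\varepsilon$.

Letting $\sigma\to0$, we get $\mathcal H^s(E_\nu)=O(\varepsilon^{K/k})$. A regular outer measure is continuous along increasing sequences of arbitrary sets [8, 2.1.5], so the same bound holds for $E$. Finally, let $\varepsilon\to0$. □

*Proof of Theorem 3.1* Fix $\rho\ge N-K$, and let $\Sigma$ be the set of points satisfying (1) at which $\nabla_x\Theta$ has rank $\rho$. By the Lindelöf property, it suffices to work near one point $(u_0,x_0)\in\Sigma$.

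Let $Z=\operatorname{Im}\nabla_x\Theta(u_0,x_0)$, and choose $h$ with $w:=\nabla_u\Theta(u_0,x_0)h\notin Z$. By the Hahn–Banach theorem, there are a continuous linear map $\pi$ into $\mathbb R^\rho$ that is injective on $Z$, and a continuous functional $\lambda$ with $\lambda|_Z=0$ and $\lambda w=1$. Split $x=(x',x'')\in\mathbb R^\rho\times\mathbb R^{N-\rho}$ so that $\nabla_{x'}(\pi\Theta)$ is invertible near $(u_0,x_0)$.

Locally, $\pi\Theta=0$ is equivalent to $x'=\varphi(u,x'')$ with $\varphi$ of class $C^1$. The implicit function theorem, applied for each fixed $u$, shows that $\varphi$ is of class $\mathcal C_k$. So is

$$
\theta(u,x''):=\lambda\Theta(u,\varphi(u,x''),x'').
$$

We have $\nabla_u\theta(u_0,x_0'')h=1$, so $\nabla_u\theta\ne0$ nearby. At nearby points of $\Sigma$, both $\nabla_x\Theta$ and $\pi\nabla_x\Theta$ have rank $\rho$, and hence they have the same kernel. This kernel contains every vector $(\nabla_{x''}\varphi\,\xi,\xi)$. Thus $\theta=0$ and $\nabla_{x''}\theta=0$ at these points. Lemma 3.2 applies, after adding dummy variables if $N-\rho<K$. □

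*Remark 3.1* For $\Theta(u,x)=\varphi(x)-u$ with $\varphi$ real-valued, Theorem 3.1 is the Morse–Sard theorem in Federer's form [8, 3.4.3]. When $\Theta$ is jointly $C^k$, the above reduction derives it from that classical result. The new point is that one derivative in $u$ suffices, whereas the parametric transversality theorem [10, Chap. 3] assumes joint smoothness.

### 3.2 Velocities of attainable values

Let $U\subseteq\mathbb R^n$ be open, $f:U\times\mathbb R^d\to Y$ and $g:U\times\mathbb R^d\to\mathbb R^p$. Define

$$
X(u):=\{x\mid g(u,x)\le0\},\qquad H(u):=f(u,X(u)),\qquad X(u,y):=\{x\in X(u)\mid f(u,x)=y\}.
$$

As in [1, 7], $H$ is called the feasible-objective map. Our assumptions are the following.

**(A1)** The maps $f$ and $g$ are of class $\mathcal C_k$.

**(A2)** Each point of $U$ has a neighbourhood whose image under $X$ is bounded.

**(A3)** Near each point of $\operatorname{gr}X$ there is $\mu>0$ such that $d((u,x),\operatorname{gr}X)\le\mu\|g(u,x)_+\|$.

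Here $g_+$ is the componentwise positive part. Equalities can be written as pairs of inequalities.

*Remark 3.2* Condition (A3) is metric subregularity in the pair $(u,x)$. It holds under the Mangasarian–Fromovitz condition, for affine $g$, and for every system $g_0(x)\le u$ with $g_0$ of class $C^1$. It cannot simply be dropped. The graph of a continuous nowhere differentiable function is the zero set of a $C^\infty$ function $g\ge0$, and so it can occur as $\operatorname{gr}X$.

For $(u,x)\in\operatorname{gr}X$, let $I$ be the set of active constraints and put

$$
V(u,x)(h):=\{\nabla f(u,x)(h,\xi)\mid \xi\in\mathbb R^d,\ \nabla g_I(u,x)(h,\xi)=0\}.
$$

The graph of $V(u,x)$ is a linear subspace of $\mathbb R^n\times Y$. Each value is empty or a translate of $V(u,x)(0)$, which has dimension at most $d$.

**Definition 3.2** A linear map $A:\mathbb R^n\to Y$ is a *velocity* at $(u,y)\in\operatorname{gr}H$ if $Ah\in V(u,x)(h)$ for all $h\in\mathbb R^n$ and all $x\in X(u,y)$.

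By working on a basis of $\mathbb R^n$, we see that a velocity exists if and only if $\bigcap_{x\in X(u,y)}V(u,x)(h)\neq\emptyset$ for each $h$. If this intersection is empty, then some finite subfamily has empty intersection, because the sets are affine subspaces of finite dimension.

Call $(x_1,\dots,x_j)\in X(u,y)^j$ an *obstruction* at $(u,y)$ in the direction $h$ if the sets $V(u,x_i)(h)$ have empty intersection, while every proper subfamily has a common point. For $j=1$ this means that $V(u,x_1)(h)=\emptyset$. Let $E_j$ be the set of $u$ admitting an obstruction of length $j$ for some $y$ and $h$.

**Proposition 3.1** *Assume* (A1).

(i) *For an obstruction of length $j\ge2$, put $L_i=V(u,x_i)(0)$ and $e=\dim\bigcap_iL_i$. Then*

$$
e+j-2\le\dim L_i\le\min\{d,q-1\}\quad\text{for all }i.\tag{2}
$$

(ii) *Let $K\ge1$ be an integer. Then $\mathcal H^{n-1+K/k}(E_j)=0$ if $j=1$ and $K\ge d$, or if $j\ge2$ and $K\ge j(d+2-j)$.*

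*Proof* (i) Write $V_i=V(u,x_i)(h)$. By minimality, no $V_i$ is empty or equal to $Y$, which gives the upper bound. Minimality also shows that

$$
V_1\supsetneq V_1\cap V_2\supsetneq\dots\supsetneq V_1\cap\dots\cap V_{j-1}\ne\emptyset .
$$

The last affine subspace has dimension at least $e$. Hence $\dim L_1\ge e+j-2$, and the same holds for each index.

(ii) There are finitely many choices of active sets $I_1,\dots,I_j$. For each choice, define

$$
\Theta(u,x_1,\dots,x_j):=\Big(\big(f(u,x_i)-f(u,x_1)\big)_{2\le i\le j},\ \big(g_{I_i}(u,x_i)\big)_{1\le i\le j}\Big).
$$

An obstruction with these active sets is a zero of $\Theta$ at which $\nabla\Theta(h,\xi_1,\dots,\xi_j)=0$ has no solution. For $j=1$, the kernel of $\nabla_x\Theta$ has dimension at most $d$.

For $j\ge2$, the map $(\xi_i)\mapsto\nabla_xf(u,x_1)\xi_1$ sends this kernel into $\bigcap_iL_i$. It vanishes only if each $\xi_i$ lies in $\ker\nabla_xf(u,x_i)\cap\ker\nabla_xg_{I_i}(u,x_i)$, a space of dimension at most $d-\dim L_i$. By (2),

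$$
\dim\ker\nabla_x\Theta\le e+j(d+2-j-e)\le j(d+2-j).
$$

Theorem 3.1 now applies. □

To pass from velocities to derivatives, we need an error bound at fixed parameter. Bounds of this kind are studied under the name of Robinson stability in [9].

**Lemma 3.3** *Assume* (A1) *and* (A3). *Let $(u_0,x_0)\in\operatorname{gr}X$ satisfy $V(u_0,x_0)(h)\ne\emptyset$ for all $h$. Then there is $\mu'>0$ such that $d(x,X(u))\le\mu'\|g(u,x)_+\|$ for $(u,x)$ near $(u_0,x_0)$.*

*Proof* There is a linear $\Xi$ with $\nabla g_I(u_0,x_0)(h,\Xi h)=0$ for all $h$. The map $g$ is $C^1$, and inactive constraints stay negative nearby. Thus, for any such $\Xi$,

$$
\|g(u',x+\Xi(u'-u))_+\|=o(\|u'-u\|)\tag{3}
$$

as $u'\to u_0$ and $(u,x)\to(u_0,x_0)$ in $\operatorname{gr}X$.

Let $(u,x)$ be close to $(u_0,x_0)$, with residual $r=\|g(u,x)_+\|$. By (A3), some $(\bar u,\bar x)\in\operatorname{gr}X$ lies within $\mu r$ of it. Put $x^+=\bar x+\Xi(u-\bar u)$. Then $\|x^+-x\|\le(1+\|\Xi\|)\mu r$. By (3), the residual of $(u,x^+)$ is at most $r/2$ throughout a sufficiently small neighbourhood.

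Iterate with $u$ fixed. The total displacement is at most $2(1+\|\Xi\|)\mu r$, so the iterates stay in that neighbourhood if the starting point is close enough. Their limit belongs to $X(u)$. □

**Proposition 3.2** *Assume* (A1)–(A3), *and let $A$ be a velocity at $(u_0,y_0)$. Then $H$ is strictly differentiable at $(u_0,y_0)$ with derivative $A$. If $y_0\in\operatorname{Min}_CH(u_0)$, the same holds for the profile map $H+C$.*

*Proof* Taking $C=\{0\}$ reduces the first assertion to the second. Let $u_\nu,u_\nu'\to u_0$ with $h_\nu:=u'_\nu-u_\nu\neq0$. Let

$$
y_\nu=f(u_\nu,x_\nu)+c_\nu\to y_0,\qquad x_\nu\in X(u_\nu),\quad c_\nu\in C .
$$

It suffices to prove that $d(y_\nu+Ah_\nu,H(u_\nu')+C)=o(\|h_\nu\|)$ along a subsequence.

By (A2), we may assume that $x_\nu\to x_0\in X(u_0)$. Then $y_0-f(u_0,x_0)\in C$, and efficiency gives $x_0\in X(u_0,y_0)$. Choose a linear $\Xi$ with

$$
\nabla g_I(u_0,x_0)(h,\Xi h)=0,\qquad\nabla f(u_0,x_0)(h,\Xi h)=Ah\quad\text{for all }h.
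$$

By (3) and Lemma 3.3, there are $x_\nu'\in X(u_\nu')$ with $x_\nu'=x_\nu+\Xi h_\nu+o(\|h_\nu\|)$. Since $f$ is $C^1$, we obtain $f(u_\nu',x_\nu')+c_\nu=y_\nu+Ah_\nu+o(\|h_\nu\|)$. □

**Theorem 3.2** *Assume* (A1)–(A3) *with $k\ge\kappa':=\kappa(d,q+1)$. Outside an $\mathcal H^{n-1+\kappa'/k}$-null set of parameters $u$, every $y\in H(u)$ has a velocity, and $H$ is strictly differentiable at $(u,y)$. For every ordering cone $C$, solid or not, $H+C$ is then strictly differentiable at $(u,y)$ for every $y\in\operatorname{Min}_CH(u)$.*

*Proof* By (2), an obstruction has length at most $\min\{d+2,q+1\}$. Since $\kappa'\ge2d$, Proposition 3.1(ii) applies with $K=\kappa'$ to all these lengths. The rest is Proposition 3.2. □

## 4 Sensitivity analysis of (CVOP)

### 4.1 The envelope theorem

From now on, $\operatorname{int}C\ne\emptyset$. We consider the constrained vector optimization problem

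$$
\text{(CVOP)}\qquad \operatorname{WMin}_C\,f(u,x)\quad\text{subject to } g(u,x)\le0 .
$$

Its *weak perturbation map* $S$ and its *frontier map* $W$ are

$$
S(u):=\operatorname{WMin}_CH(u),\qquad W(u):=\operatorname{WMin}_C(H(u)+C).
$$

Under (A1) and (A2), $H(u)$ is compact, $H(u)+C$ is closed, and $W(u)$ is the boundary of $H(u)+C$. Moreover, $\operatorname{Min}_CH(u)\subseteq S(u)\subseteq W(u)$.

**Proposition 4.1** *Assume* (A1) *and* (A2). *If $H+C$ is strictly differentiable at $(u_0,y_0)\in\operatorname{gr}W$ with derivative $A$, then so is $W$.*

*Proof* Fix $c$ with $B(c,1)\subseteq C$, and fix $\varepsilon>0$. Let $(u,y)\in\operatorname{gr}W$ be close to $(u_0,y_0)$, and let $u'\ne u$ be close to $u_0$. Put $t=\|u'-u\|$ and $z=y+A(u'-u)$. Some $z'\in H(u')+C$ lies within $2\varepsilon t$ of $z$.

On the other hand, $z-2\varepsilon tc\notin H(u')+C$. Otherwise, strict differentiability from $u'$ to $u$ would give $d(y-2\varepsilon tc,H(u)+C)\le\varepsilon t$. Then $H(u)+C$ would meet $y-\operatorname{int}C$, contrary to $y\in W(u)$.

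The segment from $z'$ to $z-2\varepsilon tc$ therefore meets $W(u')$. Hence $d(z,W(u'))\le2\varepsilon t\max\{1,\|c\|\}$. □

**Theorem 4.1** *Assume* (A1)–(A3) *with $k\ge\kappa:=\kappa(d,q)$. There is $E\subseteq U$ with*

$$
\mathcal H^{n-1+\kappa/k}(E)=0,
$$

*hence of Lebesgue measure zero, such that for every $u\notin E$ and every $y\in S(u)$ there is a velocity $A$ at $(u,y)$. It has the following properties.*

(i) *$H$ is strictly differentiable at $(u,y)$ with derivative $A$.*

(ii) *Let $x\in X(u,y)$, and let $(\lambda,\zeta)\in Y^*\times\mathbb R^p$ satisfy $\zeta_ig_i(u,x)=0$ for all $i$ and $\lambda\nabla_xf(u,x)+\zeta\nabla_xg(u,x)=0$. Then*

$$
\lambda A=\lambda\nabla_uf(u,x)+\zeta\nabla_ug(u,x).\tag{4}
$$

(iii) *If $y\in\operatorname{Min}_CH(u)$, then $H+C$ and $W$ are strictly differentiable at $(u,y)$ with derivative $A$. In particular, for all $h$,*

$$
DW(u,y)(h)=Ah+T(W(u),y),\qquad D_lW(u,y)(h)=Ah+T^\flat(W(u),y).\tag{5}
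$$

*Proof* Put $s=n-1+\kappa/k$. By Proposition 3.1, the sets $E_j$ with $j\le q$ are $\mathcal H^s$-null. By (2), only the case $q<\infty$, $j=q+1$ remains. For this case we use weak efficiency in place of Sard's theorem.

Let $u\notin E_1$ and $y\in S(u)$, and let $(x_1,\dots,x_{q+1})$ be an obstruction at $(u,y)$ in a direction $h_0$. By (2), each $L_i$ is a hyperplane of $Y$ and $\bigcap_iL_i=\{0\}$. Since $u\notin E_1$, each $\Pi_i:=\operatorname{gr}V(u,x_i)$ is a hyperplane of $\mathbb R^n\times Y$. The projection of $\bigcap_i\Pi_i$ to $\mathbb R^n$ is injective, and its image omits $h_0$. Hence

$$
\dim\bigcap\nolimits_i\Pi_i\le n-1 .
$$

Let $T=T(\operatorname{gr}S,(u,y))$. We claim that $T$ misses $\Pi_i+\{0\}\times\operatorname{int}C$. Suppose that $(h,v)\in\Pi_i$, $c\in\operatorname{int}C$, and

$$
y+t_\nu(v+c)+o(t_\nu)\in S(u+t_\nu h_\nu),\qquad t_\nu\downarrow0,\quad h_\nu\to h.
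$$

Write $v=\nabla f(u,x_i)(h,\xi)$ with $\nabla g_{I_i}(u,x_i)(h,\xi)=0$. By Lemma 3.3, $X(u+t_\nu h_\nu)$ contains a point $x_i+t_\nu\xi+o(t_\nu)$. Its objective value is $y+t_\nu v+o(t_\nu)$. For large $\nu$, this contradicts the weak efficiency of the displayed point, and the claim is proved.

Choose $c\in\operatorname{int}C\setminus L_i$. The set $\Pi_i+\{(0,tc)\mid t>0\}$ is an open half-space bounded by $\Pi_i$, and $T$ misses it. Consequently $T\cap(-T)\subseteq\bigcap_i\Pi_i$. By Lemma 2.1, the pairs $(u,y)$ under consideration form an $\mathcal H^s$-null set, since $s>n-1$. So does their projection to $U$.

Let $E$ be the union of this projection and the $E_j$ with $j\le q$. For $u\notin E$ and $y\in S(u)$ there is no obstruction, so a velocity $A$ exists. Parts (i) and (iii) follow from Propositions 3.2, 4.1 and 2.1. For (ii), write $Ah=\nabla f(u,x)(h,\xi)$ with $\nabla g_I(u,x)(h,\xi)=0$. Then

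$$
\lambda Ah=(\lambda\nabla f+\zeta\nabla g)(u,x)(h,\xi)=(\lambda\nabla_uf+\zeta\nabla_ug)(u,x)h .\qquad\square
$$

The next result recovers a formula of Tanino's type under a hypothesis on a single set, and produces differentiable branches of efficient points.

**Corollary 4.1** *In Theorem 4.1, let $u\notin E$ and $y\in\operatorname{Min}_CH(u)$.*

(i) *If $H(u)+C$ is derivable at $y$, then $W$ has a first-order semi-Studniarski derivative at $(u,y)$, and*

$$
DW(u,y)(h)=\operatorname{WMin}_CD(H+C)(u,y)(h)\quad\text{for all }h.\tag{6}
$$

(ii) *Suppose that $y$ is properly efficient in the sense that $d(y-c,H(u))\ge\gamma\|c\|$ for some $\gamma>0$ and all $c\in C$. Then, for small $h$, there are $y(h)\in\operatorname{Min}_CH(u+h)$ with $y(h)=y+Ah+o(\|h\|)$.*

*Proof* (i) Put $G=H(u)+C$ and $T=T(G,y)$. By Proposition 2.1, it suffices to prove that

$$
T(W(u),y)\subseteq\operatorname{WMin}_CT\subseteq T^\flat(W(u),y).
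$$

Let $y+t_\nu v_\nu\in W(u)$ with $t_\nu\downarrow0$ and $v_\nu\to v$. Then $v\in T$. If some $v'\in T$ had $v-v'\in\operatorname{int}C$, derivability would give points $y+t_\nu v'+o(t_\nu)$ of $G$ that strictly dominate $y+t_\nu v_\nu$. This proves the first inclusion.

Now let $v\in\operatorname{WMin}_CT$ and $c\in\operatorname{int}C$. Then $y+t(v-c)\notin G$ for small $t>0$, while $d(y+tv,G)=o(t)$. Hence $d(y+tv,W(u))\le t\|c\|+o(t)$. Since $c$ can be arbitrarily small, the second inclusion follows.

(ii) Choose $z(h)=y+Ah+o(\|h\|)$ in $H(u+h)$. This set is compact, so it has an efficient point $y(h)=z(h)-c(h)$ with $c(h)\in C$. By (A2), the points $y(h)$ stay in a compact set. Their cluster points as $h\to0$ lie in $H(u)\cap(y-C)=\{y\}$, so $y(h)\to y$. Strict differentiability of $H$ gives $d(y(h)-Ah,H(u))=o(\|h\|)$. Therefore $\gamma\|c(h)\|\le d(y-c(h),H(u))=o(\|h\|)$. □

*Remark 4.1* (i) By the Aubin property of $H$, the first-order directional metric subregularity assumed in [1, Proposition 4.2] holds automatically for $S$ and $H$ when $u\notin E$. By Proposition 2.1, the first-order proto- and semi-derivative assumptions of [1, 7] on $H$ are then equivalent.

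(ii) If $Y=\mathbb R^q$, $C=\mathbb R^q_+$ and $k\ge\kappa(d+q,q)$, then for almost every $u$ the map $W$ is strictly differentiable at all points of $W(u)$, efficient or not. Indeed, apply Theorem 4.1(i) to the objective $f(u,x)+c$ with the additional decision $c\in[0,\ell]^q$, for $\ell=1,2,\dots$. For large $\ell$, the new feasible-objective map agrees with $H+C$ near a given point. Proposition 4.1 then applies.

The first example shows why the decisions must be coupled. The second shows that (6), unlike (5), can fail at every parameter. In both, $C=\mathbb R^2_+$.

*Example 4.1* Let $X=[-1,1]\cup[3,5]$. Put $f(u,x)=(x,u-2x)$ on the first interval and $f(u,x)=(x-4,4-x)$ on the second. For $|u|<1$, the frontier has an efficient corner at $y=(u,-u)$. The two sets $V(u,x)(1)$ are $(0,1)+\mathbb R(1,-2)$ and $\mathbb R(1,-1)$. The velocity is $(1,-1)$, which differs from $\nabla_uf$ at both decisions.

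*Example 4.2* Let $z_l=2^{-l}(1,-1)$ for even $l$, and $z_l=2^{-l}(1,-3/2)$ for odd $l$. On $[1/(l+1),1/l]$, let $\gamma$ run from $z_{l+1}$ to $z_l$ along a segment, using a rescaled copy of one smooth step function that is constant near the endpoints. With $\gamma(0)=0$, this defines a $C^\infty$ curve, because $2^{-l}l^{2i}\to0$ for every $i$.

Let $X=[0,1]$ and $f(u,x)=\gamma(x)+ua$, where $a\in\mathbb R^2$. All attainable points are efficient. At $y=ua$, formula (5) holds with $A=a$, and $T(W(u),y)$ contains the sector spanned by $(1,-1)$ and $(1,-3/2)$. The right-hand side of (6) has empty interior, so (6) fails for every $u$.

### 4.2 Sharpness

**Theorem 4.2** *Let $d\ge1$, $2\le q<\infty$, $k\ge1$ and $\varepsilon>0$, and put $\kappa=\kappa(d,q)$. There is a problem* (CVOP) *with $U=\mathbb R$, $Y=\mathbb R^q$ and $C=\mathbb R^q_+$, satisfying* (A1)–(A3), *with the following properties. The objective is $C^k$ and affine in $u$. The feasible set is a fixed finite union of disjoint closed balls in $\mathbb R^d$. Let $E$ be the set of $u$ having an efficient point $y$ such that none of $H$, $H+C$, $W$ is differentiable in the weak sense at $(u,y)$. Then:*

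(i) *if $k<\kappa$, the set $E$ contains $[0,1]$;*

(ii) *if $k\ge\kappa$, its Hausdorff dimension exceeds $\kappa/k-\varepsilon$.*

Adding parameters on which the data do not depend shows that the exponent $n-1+\kappa/k$ in Theorem 4.1 is optimal for every $n$.

*Proof* Choose $2\le j\le q$ with $ja=\kappa$, where $a=d+2-j\ge1$. We construct $j$ objectives and take the remaining ones to be zero. The argument uses only the first $j$ coordinates, so we write it for $q=j$.

*Step 1: Cantor sets.* Let $b\ge2$ be a large integer and put $N=b^a$. Set $R=b^\kappa$ in case (i), and $R=(3b)^k+1$ in case (ii). In both cases $R\ge N^j$ and $R>(3b)^k$. Define

$$
\Lambda=\Big\{\sum_{l\ge1}\omega_lR^{-l}\ \Big|\ \omega_l\in\{0,\dots,N-1\}\Big\},\qquad \Lambda_i=N^{i-1}\Lambda\subseteq[0,1]\quad(1\le i\le j).
$$

The sum $\Lambda_1+\dots+\Lambda_j$ consists of the expansions in base $R$ with digits in $\{0,\dots,N^j-1\}$. In case (i), it is $[0,1]$. In case (ii), its dimension is $\kappa\log b/\log R$, which exceeds $\kappa/k-\varepsilon$ for large $b$. We shall show that this sum is contained in $E$.

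*Step 2: two functions of Whitney's type.* Start with the cube $[0,1]^a$ as generation $0$. Divide each cube of generation $l-1$ into $N$ equal subcubes, and shrink each of these about its centre by the factor $1/3$. The resulting cubes form generation $l$. Label the children $Q$ of each cube by $\omega(Q)=0,\dots,N-1$. Let $G_l$ be the union of generation $l$, and let $G=\bigcap_lG_l$.

Let $\chi_Q$ be a rescaled copy of one smooth function with values in $[0,1]$, equal to $1$ on $Q$ and supported in the concentric double of $Q$. In generation $l\ge1$, these supports are disjoint and lie in $G_{l-1}$. Put

$$
\alpha=\sum_{l\ge1}R^{-l}\sum_{Q\text{ of generation }l}\omega(Q)\chi_Q,\qquad
\beta=\sum_{l\ge1}R^{1-l}\Big(1-\sum_{Q\text{ of generation }l+1}\chi_Q\Big).
$$

The $l$th terms have $C^k$ norm $O(R^{-l}(3b)^{kl})$, so $\alpha,\beta\in C^k(\mathbb R^a)$. We have $\alpha(G)=\Lambda$, $\beta\ge0$, and $\beta=0$ on $G$. If $l\ge1$ is the first index with $x''\notin G_l$, then $d(\alpha(x''),\Lambda)\le NR^{-l}$ and $\beta(x'')\ge R^{1-l}$. Thus, everywhere,

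$$
d(N^{i-1}\alpha,\Lambda_i)\le\beta\qquad(1\le i\le j).\tag{7}
$$

*Step 3: the problem.* Take $j$ disjoint closed balls in $\mathbb R^d$, each containing a concentric translate of $[-2,2]^d$. Their union is given by one polynomial inequality whose gradient does not vanish on the boundary. Hence (A2) and (A3) hold.

On the $i$th ball, use centred coordinates $(x',x'')\in\mathbb R^{j-2}\times\mathbb R^a$. Define $w\in\mathbb R^j$ as follows. Its $i$th coordinate is $N^{i-1}\alpha(x'')$, another $j-2$ coordinates are those of $x'$, and the remaining one is determined by $\sum_lw_l=u$. Put

$$
f(u,x)=w+\beta(x'')(1,\dots,1),
$$

and extend $f$ to $\mathbb R\times\mathbb R^d$ by cutoffs in $x$. Since $j\ge2$, (7) gives

$$
\min_i d(y_i,\Lambda_i)\le\sum_ly_l-u\qquad\text{for all }y\in H(u)+C.\tag{8}
$$

Let $Z(u)$ consist of the $y\in[-2,2]^j$ with $\sum_ly_l=u$ and $y_i\in\Lambda_i$ for at least one $i$. Taking $x''\in G$ shows that $Z(u)\subseteq H(u)$. By (8), the points of $Z(u)$ minimize $\sum_ly_l$ over $H(u)$, so they are efficient.

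Fix $y^0\in\Lambda_1\times\dots\times\Lambda_j$ and $u=\sum_ly^0_l$. Suppose that one of $H$, $H+C$, $W$ is differentiable in the weak sense at $(u,y^0)$, with derivative $A\in\mathbb R^j$. All three maps contain $Z(u)$ at $u$, and their values are contained in those of $H+C$. Therefore

$$
d(y+tA,H(u+t)+C)=o(|t|+\|y-y^0\|)\qquad(y\in Z(u)).
$$

Using (8) with $y=y^0$ and both signs of $t$, we obtain $\sum_lA_l=1$. Using (8) again,

$$
\min_ld(y_l+tA_l,\Lambda_l)=o(|t|+\|y-y^0\|)\qquad(y\in Z(u)).\tag{9}
$$

*Step 4: a contradiction.* Let $\mathcal D=\bigcup_{\nu\ge0}R^\nu(\Lambda-\Lambda)$. This set is symmetric and invariant under multiplication by $R^{\pm1}$. Its elements are expansions in base $R$ with digits between $1-N$ and $N-1$.

Put $\gamma=(N-1)/(R-1)\le1/3$. A nonzero element whose leading digit multiplies $R^\nu$ has absolute value in $R^\nu[1-\gamma,N-1+\gamma]$. Hence each bounded part of $\mathcal D$ lies in one of the compact sets $R^\nu(\Lambda-\Lambda)$, so $\mathcal D$ is closed. Also, $\mathcal D$ misses $[N,R/2]$. This interval contains $N$ and $R/N$, so $N,1/N\notin\mathcal D$. Finally, $\mathcal D$ is Lebesgue null, because $2N-1<R$.

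Choose $i$ with $A_i\ne0$. There is $z\in\mathbb R^j$ with

$$
\sum_lz_l=0,\qquad z_i=N^{i-1},\qquad z_l\notin N^{l-1}\mathcal D\quad(l\ne i).
$$

For $j=2$, this follows from $N^{\pm1}\notin\mathcal D$. For $j\ge3$, almost every solution of the first two conditions satisfies the third. Since $\mathcal D$ is closed and null and $A_i\neq0$, there is a small $\tau$ such that

$$
\eta:=\min_ld(z_l+\tau A_l,N^{l-1}\mathcal D)>0 .
$$

For each $\nu\ge1$, the $\nu$th digit of $y_i^0/N^{i-1}$ can be changed by one. Thus there is $s_\nu=\pm R^{-\nu}$ with $y_i^0+s_\nu z_i\in\Lambda_i$. For large $\nu$, the point $y=y^0+s_\nu z$ lies in $Z(u)$. Take $t=s_\nu\tau$. Since $\Lambda_l-y_l^0\subseteq N^{l-1}\mathcal D$, the left-hand side of (9) is at least $\eta R^{-\nu}$. Its right-hand side is $o(R^{-\nu})$, which is a contradiction. □

### 4.3 Derivatives of higher order

With one objective, Theorem 3.1 also gives a formula of second order at every interior minimizer, however degenerate. Here it is essential that the theorem needs only one derivative in the parameter.

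**Proposition 4.2** *Let $f:U\times\mathbb R^d\to\mathbb R$ be $C^{d+1}$, let $X\subseteq\mathbb R^d$ be nonempty and compact, and put $v(u)=\min_{x\in X}f(u,x)$. For almost every $u$, every minimizer $x\in\operatorname{int}X$ and every $h$, the Alexandrov Hessian of $v$ satisfies*

$$
\nabla^2v(u)[h,h]=\min_{\xi\in\mathbb R^d}\nabla^2f(u,x)[(h,\xi),(h,\xi)].
$$

*Proof* The function $-v$ is lower-$C^2$. Hence, at almost every point, $\nabla v$ is differentiable relative to its domain, with derivative $\nabla^2v$ [18, Theorem 13.51]. By [8, 3.1.16] and the density theorem, almost all of $U$ is covered by countably many sets on each of which $\nabla v=w$ and $\nabla^2v=\nabla w$ for some $C^1$ map $w$.

For $u$ in such a set, every interior minimizer is a zero of $\Theta=(\nabla_uf-w(u),\nabla_xf)$. This map is of class $\mathcal C_d$. By Theorem 3.1, for almost every such $u$, every interior minimizer $x$ and every $h$, there is $\xi$ with

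$$
\nabla^2f(u,x)(h,\xi)=(\nabla^2v(u)h,0).
$$

Pairing with $(h,\xi)$ shows that the quadratic in the statement takes the value $\nabla^2v(u)[h,h]$ at $\xi$. The second component shows that $\xi$ is a stationary point of this quadratic. It is a minimizer because $\nabla^2_{xx}f(u,x)$ is positive semidefinite. □

With two objectives, no amount of smoothness gives derivatives of order two at every efficient point, even after the linear part is removed.

**Theorem 4.3** *There is a problem* (CVOP) *with $U=\mathbb R$, $X=[0,1]^3$, $C=\mathbb R^2_+$ and $f\in C^\infty$ that has the following property. For every $u\in(0,2)$ there is $y\in\operatorname{Min}_CH(u)$ such that, for every $A\in\mathbb R^2$ and every $m\ge2$, the map $W_A(u'):=W(u')-(u'-u)A$ satisfies*

$$
D_w^mW_A(u,y)(1)=\emptyset\quad\text{or}\quad D_w^mW_A(u,y)(-1)=\emptyset .
$$

*Proof* Enumerate the dyadic rationals of $(0,1)$ as $z_l$. Let $J_l$ be the gap of the middle-thirds Cantor set on which the Cantor function equals $z_l$. Choose $\chi_l\in C^\infty(\mathbb R,[-1,1])$ equal to $1$ to the left of $J_l$ and to $-1$ to its right. Take $\varepsilon_l>0$ with $\sum_l\varepsilon_l\le1/2$, decreasing so fast that

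$$
\psi(z,s):=\sum_l\varepsilon_l\chi_l(s)(z-z_l)
$$

is $C^\infty$. Then

$$
\phi(z):=\min_{s\in[0,1]}\psi(z,s)=-\sum_l\varepsilon_l|z-z_l| .
$$

Indeed, the right-hand side is a termwise lower bound. It is attained at a point $s$ where the Cantor function equals $z$ if $z\in[0,1]$, and at an endpoint otherwise. Define

$$
f(u,z,s,s')=\big(z,\,-2z+\psi(z,s)+\psi(u-z,s')\big),\qquad \Phi(u,z)=-2z+\phi(z)+\phi(u-z).
$$

The function $\Phi$ is concave, Lipschitz, and strictly decreasing in $z$. In the strip $0<y_1<1$, the frontier $W(u)$ is the graph of $\Phi(u,\cdot)$ and consists of efficient points.

Put $\delta(z,t)=2\phi(z)-\phi(z+t)-\phi(z-t)\ge0$. The set $G=\{z\mid\sup_{0<t<1}\delta(z,t)/t^2=\infty\}$ is a $G_\delta$ containing every $z_l$. For $u\in(0,2)$, Baire's theorem gives $z\in(0,1)$ with $z\in G$ and $u-z\in G$. Let $y=(z,\Phi(u,z))$, and for $A\in\mathbb R^2$ put

$$
\gamma(t)=\Phi(u+t,z+tA_1)-y_2-tA_2 .
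$$

This function is concave, $\gamma(0)=0$, and

$$
-\gamma(t)-\gamma(-t)=\delta(z,A_1t)+\delta(u-z,(1-A_1)t).\tag{10}
$$

One of $A_1$ and $1-A_1$ is nonzero, so (10) is not $O(t^2)$ as $t\downarrow0$.

Suppose that $D_w^mW_A(u,y)(1)\neq\emptyset$. Use Definition 2.1 with $t_\nu=2^{-\nu}$. Since $\Phi$ is Lipschitz and $m\ge2$, there are $t_\nu'=2^{-\nu}(1+o(1))$ with $\gamma(t_\nu')=O(4^{-\nu})$. Concavity gives $\gamma(t)\ge(t/t_\nu')\gamma(t_\nu')$ for $t_{\nu+1}'\le t\le t_\nu'$. Hence $\gamma(t)\ge-Mt^2$ for some $M$ and all small $t>0$.

If the derivative in the direction $-1$ were also nonempty, the same bound would hold for $\gamma(-t)$. Then (10) would be $O(t^2)$, a contradiction. □

## 5 Perspectives

Theorems 4.1 and 4.2 settle the order of smoothness needed at efficient points. For points of the frontier that are only weakly efficient, Remark 4.1(ii) gives a sufficient order when $C=\mathbb R^q_+$, and we do not know the best one. For the feasible-objective map at all its points, Theorems 3.2 and 4.2 place the threshold between $\kappa(d,q)$ and $\kappa(d,q+1)$. These numbers agree when $q\ge\lfloor d/2\rfloor+1$, and the other cases remain open.

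Theorem 3.1 depends on the dimension of a kernel rather than on the number of unknowns. This suggests an extension to decisions in function spaces under a Fredholm condition. It would also be useful to apply the theorem to parametric vector variational inequalities and equilibrium problems, whose solution sets can contain many degenerate points.
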